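\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{A Robust Dynamic Approach to First-Price Auctions:\\ How Often May Bidders Break the Axioms?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hoy, Jain and Wilkens showed that a repeated first-price auction converges to its egalitarian equilibrium when bidders adjust their utility-targets in small steps and every adjustment obeys four behavioral axioms. They asked what happens when the axioms hold only most of the time.

We find the asymptotically sharp threshold. Suppose that each move is handed to an adversary independently with probability $p$. The other moves obey the axioms, and a uniformly random bidder experiments whenever everyone is winning. If $p<4/((n+1)(n+5))$, then every $n$-bidder auction still converges in probability as the step size $\eps$ tends to zero. Above $(4+o(1))/n^2$, some auction does not. We also prove convergence when violations are bounded on average.

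When the axioms hold exactly, we give a tight bound on the number of rounds needed to converge. We also show that the worst-case limiting error is $\Theta(\varphi^n\eps)$, where $\varphi$ is the golden ratio; the previous bound was $O(4^n\eps)$. Our convergence results allow each bidder's impatience to be any continuous, strictly increasing function of her target, and every bidder-optimal core point is selected by some such functions.
\end{abstract}

\section{Introduction}

In 1986, Bernheim and Whinston~\cite{BW86} showed that a first-price auction over a general set of outcomes has an equilibrium for each bidder-optimal point of the core. In these equilibria a bidder subtracts a single number, her utility-target, from her value for every outcome. Their analysis assumes complete information, and it does not say how bidders would find the right targets.

Hoy, Jain and Wilkens~\cite{HJW13} gave a dynamic explanation. In their model the auction is repeated, and bidders change their targets in steps of size $\eps$. Losers raise their bids, losers move before winners, winners occasionally try lower bids, and the loser with the highest target moves first. Their main theorem says that these four axioms bring bids to the egalitarian equilibrium, up to an error that vanishes with $\eps$.

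That theorem requires every move to obey the axioms. It gives no convergence time, and its proof allows an error between $2^n\eps$ and $2^{2n-1}\eps$ with $n$ bidders, depending on the instance. Its authors asked whether their guarantees survive when the axioms hold only probabilistically or on average, and whether other patterns of delay select other equilibria. We answer both questions for their main theorem, and we determine its speed and accuracy.

\paragraph{Axioms That Hold Most of the Time.} Let an adversary control each move independently with probability $p$. The other moves follow the axioms, and the winner who experiments is chosen uniformly at random. Our main result is that, for a fixed auction and $\eps\to0$, \emph{convergence is guaranteed up to an error rate of $(4+o(1))/n^2$ and no further} (Theorems~\ref{thm:noise} and~\ref{thm:noise-lb}).

One might expect a threshold of order $1/n$, since each bidder gets a $1/n$ share of the experiments with which to repair mistakes. However, one experiment can force many bidders to respond, and nobody experiments while they do. About $n^2/4$ moves can pass between two experiments by the same bidder, and mistakes by a single bidder can sustain this congestion.

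We also allow violations that follow no probabilistic law. Call a stretch in which everyone experiments a \emph{round}. Convergence holds if only boundedly many experiments are made while losers wait, and each bidder raises her bid out of turn at a rate below once per round, with bounded bursts. A rate of once per round is too much (Theorem~\ref{thm:average}).

\paragraph{Speed and Accuracy.} Let $\Lambda$ be the largest utility in the egalitarian equilibrium, and let $F_k$ be the $k$th Fibonacci number. Under the original axioms, once all bidders have been winners together, $\lceil\Lambda/\eps\rceil$ rounds bring every target within $4F_{n+1}\eps$ of equilibrium. The limiting error is at most $2F_{n+1}\eps$ (Theorem~\ref{thm:exact}). For $n\geq3$, no guarantee below $F_{n-2}\eps$ is possible (Theorem~\ref{thm:exact-lb}). Thus the exponential dependence on $n$ is a property of the dynamics, and its base is the golden ratio.

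\paragraph{Equilibrium Selection.} Our convergence theorems hold when each bidder's impatience is her own continuous, strictly increasing function of her target. The equilibria selected in this way are exactly the bidder-optimal core points (Theorem~\ref{thm:static}). Unlike~\cite{HJW13}, we need neither a particular tie-breaking rule nor a unique efficient outcome.

\paragraph{Related Work.} The closest work is~\cite{HJW13}. We take from it the model, the axioms, and the idea of bounding a bidder's error by the errors of bidders with lower targets. The static connection with the core is due to Bernheim and Whinston~\cite{BW86}; see also Milgrom~\cite{M04}. Niazadeh et al.~\cite{NHIKL22} and Cheng et al.~\cite{C23} compute bidder-optimal and leximin core points by centralized water-filling. Lahaie, Schaeffer and Zhou~\cite{LSZ25} give bidders numerical feedback and compare the resulting dynamics in simulations. We know of no earlier improvement to the convergence theorem of~\cite{HJW13}.

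The egalitarian equilibrium is the max-min fair point of a packing polytope. Our notion of a blocked bidder is the bottleneck condition from network flow control~\cite{BG92}, where priority functions have also been studied~\cite{FMS}. Afek, Mansour and Ostfeld~\cite{AMO99} showed that max-min fair rates can be exponentially sensitive to small changes, with lower and upper bounds of order $2^{n/2}$ and $2^n$. Fibonacci numbers are known to bound the inverses of triangular $0/1$ matrices~\cite{FB13,AKYD15}, and Theorem~\ref{thm:exact-lb} uses a known extremal matrix. Our upper bound needs a different argument, because the relevant constraints are tight at different times and targets may never stop moving. Our probabilistic analysis uses the fluid limit method of queueing theory~\cite{D95}.

\section{Definitions and Preliminaries}

We write $x(S)=\sum_{i\in S}x_i$, and $\|\cdot\|$ is the maximum norm. The Fibonacci numbers are $F_0=0$, $F_1=1$ and $F_{k+2}=F_{k+1}+F_k$.

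\subsection{Utility-Target Auctions}
There are $n$ bidders and finitely many outcomes. Bidder $i$ has value $v_i(o)\geq0$ for outcome $o$. Let $\bar v_i=\max_o v_i(o)$, and assume $V=\max_i\bar v_i>0$. As in~\cite{HJW13}, bidders are quasi-truthful: bidder $i$ chooses a \emph{target} $\pi_i\in[0,\bar v_i]$ and bids
\[b_i(o)=\max(v_i(o)-\pi_i,0).\]
The auctioneer selects an outcome $\hat o$ with the largest total bid, and everyone pays her bid for it. Ties may be broken in any way, possibly depending on the past. Bidder $i$ is a \emph{winner} if $v_i(\hat o)\geq\pi_i$ and a \emph{loser} otherwise. A loser always has a positive target.

Nonnegative bids with outcome $\hat o$ and utilities $u_i=v_i(\hat o)-b_i(\hat o)$ are \emph{cooperatively envy-free (CEF)} if, for every outcome $o$,
\begin{equation}\label{eq:cef}
\sum_i\max\bigl(v_i(o)-b_i(o)-u_i,\,0\bigr)\leq\sum_i\bigl(b_i(\hat o)-b_i(o)\bigr).
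\end{equation}
The \emph{egalitarian equilibrium} is the CEF equilibrium whose utilities, sorted in increasing order, are lexicographically largest.

\subsection{Impatience}
Each bidder has a continuous \emph{impatience function} $\psi_i:[0,\infty)\to[0,\infty)$ with $\psi_i(y)-\psi_i(x)\geq y-x$ whenever $y\geq x$. The \emph{standard} choice $\psi_i(x)=x$ is the one in~\cite{HJW13}. Let $\gamma_i(\lambda)=\psi_i^{-1}(\lambda)$ for $\lambda\geq\psi_i(0)$, and let $\gamma_i(\lambda)=0$ otherwise. Then $\gamma_i$ is nondecreasing and $1$-Lipschitz, $\gamma_i(0)=0$, and $\gamma_i(\psi_i(x))=x$.

Behavior will depend only on comparisons of impatience, so the slope condition is a normalization. Given any continuous, strictly increasing functions on the intervals $[0,\bar v_i]$, add a common constant to make them nonnegative and extend them with slope one. Composing each with the common map $\lambda\mapsto\lambda+\sum_i\gamma_i(\lambda)$ then gives the slope condition and preserves all comparisons.

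\section{Static Equilibrium Analysis}

We first identify the point to which bids will converge. Let $W(S)=\max_o\sum_{i\in S}v_i(o)$ and $W^*=W([n])$. Define the \emph{capacity} of a set of bidders and the \emph{excess} of a vector by
\[c(S)=W^*-W([n]\setminus S),\qquad E(x)=\max_{S\subseteq[n]}\bigl(x(S)-c(S)\bigr).\]
Both are nonnegative. The \emph{core} is $K=\{x\geq0:E(x)=0\}$, and its coordinatewise maximal points are \emph{bidder-optimal}. For an efficient outcome $o^*$ we have $c(\{i\})\leq v_i(o^*)\leq\bar v_i$.

The losers always form a most violated core constraint. This fact is standard (compare~\cite{NHIKL22}).

\begin{lemma}\label{lem:losers}
At targets $\pi$, the revenue is $W^*-\pi([n])+E(\pi)$, and the set $L$ of losers satisfies $\pi(L)-c(L)=E(\pi)$. In particular, if all bidders are winners, then $\pi\in K$.
\end{lemma}
\begin{proof}
The revenue is the maximum of $\sum_{i\notin S}(v_i(o)-\pi_i)$ over pairs $(o,S)$, and $(\hat o,L)$ attains it. For fixed $S$, the maximum over $o$ is $W^*-\pi([n])+\pi(S)-c(S)$.
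\end{proof}

\begin{definition}[Blocked Bidders]
Bidder $j$ is \emph{blocked} at $x\geq0$ if there is a set $S\ni j$, called a \emph{witness}, such that $x(S)\geq c(S)$ and $x_i\leq\gamma_i(\psi_j(x_j))$ for all $i\in S$.
\end{definition}

With standard impatience, this says that $j$ has the highest target in a set that has used up its capacity.

\begin{observation}\label{obs:blocked}
A most impatient loser is blocked, with witness $L$. A bidder with $x_j=\bar v_j$ is blocked, with witness $\{j\}$. The vectors at which $j$ is blocked form a closed set.
\end{observation}

\begin{theorem}\label{thm:static}
There is a unique $\pi^*\in K$ at which every bidder is blocked. It is a CEF equilibrium when ties favor an efficient outcome, and with standard impatience it is the egalitarian equilibrium. As the impatience functions vary, $\pi^*$ ranges over exactly the bidder-optimal core points.
\end{theorem}

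The proof uses standard arguments and is in Appendix~\ref{app:static}. From now on, let $\Lambda=\max_i\psi_i(\pi_i^*)$. With standard impatience, $\Lambda=\max_i\pi_i^*\leq V$.

\section{Dynamic Analysis}

A \emph{run} is an infinite sequence of target vectors $\pi^0,\pi^1,\dots$, together with their outcomes, in which one bidder moves at each step.

\paragraph{Concessions and Probes.} Bids and targets move in opposite directions, so we name the two moves. A bidder \emph{concedes} when she raises her bid, replacing $\pi_i$ by $\max(\pi_i-\eps,0)$. She \emph{probes} when she lowers her bid, replacing $\pi_i$ by $\min(\pi_i+\eps,\bar v_i)$. A probe at $\pi_i=\bar v_i$ is allowed and has no effect.

\paragraph{Rounds.} A state is \emph{all-winner} if it has no losers. From the first such state onward, we divide the run into \emph{rounds}. A round ends as soon as every bidder has probed during it.

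\subsection{Axioms and Results}

With standard impatience, the following are the axioms of~\cite{HJW13}.
\begin{itemize}
\item[(A1).] \emph{Only losers concede, and only winners probe.}
\item[(A2).] \emph{If there is a loser, then a loser makes the next move.}
\item[(A3).] \emph{A bidder who is a winner infinitely often probes infinitely often.}\footnote{This is the form in which the proof in~\cite{HJW13} uses the axiom. The wording there also excuses a winner whom others turn into a loser, which is too weak if read literally. Take $v_1=v_2=(1,0)$, $v_3=(0,1)$ and $\pi=(\frac14,\frac34-\frac\eps2,0)$. Bidders 2 and 3 can probe and concede forever, and bidder 1 is excused each time bidder 2 probes.}
\item[(A4).] \emph{A loser who concedes has the largest $\psi_i(\pi_i)$ among the losers.}
\end{itemize}
Under (A1) and (A2), an all-winner state is reached within $\sum_i\lceil\pi_i/\eps\rceil$ moves from any $\pi$. Axiom (A3) then ensures that every round ends.

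Our main results let these axioms fail at random times.

\begin{definition}[Noisy Runs]
In a \emph{$p$-noisy run}, each step is a \emph{lapse} with probability $p$, independently of the past. In a lapse, an adversary who knows the past moves one target $\pi_i$ by at most $\eps$ within $[0,\bar v_i]$. Every other step is \emph{regular}: a most impatient loser concedes if there is one, and otherwise a uniformly random bidder probes.
\end{definition}

\begin{theorem}\label{thm:noise}
Fix an auction, impatience functions, $\delta>0$, and
\[p<p_n:=\frac{4}{(n+1)(n+5)}.\]
Let $\tau=3n^2V+\Lambda/(p_n-p)$. There are $\beta,\eps_0>0$ such that every $p$-noisy run with $\eps\leq\eps_0$ satisfies
\[\Pr\bigl[\|\pi^t-\pi^*\|>\delta\bigr]\leq e^{-\beta/\eps}\qquad\text{for every }t\geq\tau/\eps.\]
The constants do not depend on the initial targets, the adversary or the tie-breaking.
\end{theorem}

Both the order $1/n^2$ and the constant $4$ are optimal.

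\begin{theorem}\label{thm:noise-lb}
Let $n\geq8$ and $a=\lceil\sqrt n\rceil$, and suppose that
\[1>p>\frac{1+1/a}{\lfloor(n-a-2)^2/4\rfloor}=\frac{4+O(n^{-1/2})}{n^2}.\]
There are an $n$-bidder auction with standard impatience and a constant $\beta>0$ with the following property. For every sufficiently small $\eps$, some adversary achieves
\[\limsup_{t\to\infty}\Pr\bigl[\|\pi^t-\pi^*\|>1/6\bigr]\geq\beta\]
from any initial targets and under any tie-breaking. The adversary only ever makes one fixed bidder concede.
\end{theorem}

Next we bound violations on average. A concession is \emph{out of turn} if the bidder who makes it is not a most impatient loser.

\begin{theorem}\label{thm:average}
Let $0\leq\rho<1$ and $\sigma\geq0$. Consider any run of probes and concessions that starts in an all-winner state and satisfies two conditions.
\begin{enumerate}
\item At every time, at most $\sigma+1$ probes have been made since the latest all-winner state.
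\item In any stretch of moves during which $m$ rounds end, each bidder concedes out of turn at most $\rho m+\sigma$ times.
\end{enumerate}
Then $\|\pi^t-\pi^*\|\leq2F_{n+1}(\sigma+2)\eps$ whenever at least $\Lambda/((1-\rho)\eps)$ rounds have ended.
\end{theorem}

The restriction $\rho<1$ is necessary. Start at zero, let the bidders probe in cyclic order, and let each take back her probe at once. This run satisfies both conditions with $\rho=\sigma=1$ and stays within $\eps$ of zero.

Finally, we sharpen the theorem of~\cite{HJW13} under its own hypotheses.

\begin{theorem}\label{thm:exact}
Under (A1), (A2) and (A4), if $R\geq\max(1,\Lambda/\eps)$ rounds have ended by time $t$, then
\[\|\pi^t-\pi^*\|\leq2F_{n+1}(\eps+\Lambda/R)\leq4F_{n+1}\eps.\]
Hence $\limsup_t\|\pi^t-\pi^*\|\leq2F_{n+1}\eps$ under (A1)--(A4).
\end{theorem}

With standard impatience, the number of rounds is tight as $\eps\to0$. If bidders start at zero and probe in cyclic order, a target grows by at most $\eps$ per round, so accuracy $\delta$ needs at least $(\Lambda-\delta)/\eps-1$ rounds. Since $F_{n+1}\leq5F_{n-2}$ for $n\geq3$, the next theorem shows that the limiting error is tight within a factor of ten.

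\begin{theorem}\label{thm:exact-lb}
For all $n\geq3$ and $\eps,\delta>0$, there is an $n$-bidder auction with standard impatience in which every run that starts at zero and obeys (A1)--(A4) has $\limsup_t\|\pi^t-\pi^*\|\geq(F_{n-2}-\delta)\eps$.
\end{theorem}

\subsection{Convergence Proofs}

We prove Theorems~\ref{thm:noise}, \ref{thm:average} and~\ref{thm:exact} here. The two lower bounds are proved in Appendix~\ref{app:lb}.

All three proofs use one principle. If targets stay near the core, and a bidder's target drifts upward whenever she is not blocked, then the targets approach $\pi^*$. To prove this, we take one snapshot of the run for each bidder, at a time when she is blocked at a low target. The first lemma shows that such snapshots leave the targets little room. Let $K_\eta=\{x\geq0:E(x)\leq\eta\}$.

\begin{lemma}[Snapshots]\label{lem:fib}
Let $\eta\geq0$. For each bidder $j$, let $z^j\in K_\eta$ be a vector at which $j$ is blocked, and put $\lambda_j=\psi_j(z^j_j)$. Suppose that
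\begin{equation}\label{eq:snap}
z^j_i\geq\gamma_i\bigl(\min(\lambda_i,\lambda_j)\bigr)-\eta\qquad\text{for all }i,j.
\end{equation}
If $x,x'\in K_\eta$ satisfy $x_i,x_i'\geq\gamma_i(\lambda_i)-\eta$ for all $i$, then $\|x-x'\|\leq2F_{n+1}\eta$.
\end{lemma}

\begin{proof}
We partition the bidders into blocks. Start with $D_0=\emptyset$. At stage $k$, choose $j_k\notin D_{k-1}$ with the smallest $\lambda_{j_k}$, and let $S_k$ be her witness at $z^{j_k}$. Put
\[B_k=S_k\setminus D_{k-1},\qquad D_k=D_{k-1}\cup B_k,\qquad f_i=\gamma_i(\lambda_{j_k})-\eta\quad(i\in B_k).\]
Stop when $D_k=[n]$. The numbers $\lambda_{j_k}$ are nondecreasing, and $\lambda_i\geq\lambda_{j_k}$ for $i\in B_k$. Hence $x,x'\geq f$, and~\eqref{eq:snap} gives $z^{j_k}\geq f$ on $D_k$.

Let $Y_k=\{z-f:z\in K_\eta,\ z\geq f\text{ on }D_k\}$. These sets are nonempty and compact, and $Y_k\subseteq Y_{k-1}$. Writing $\vee$ for the coordinatewise maximum, define
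\[P_k=\max_{y\in Y_k}y(D_k),\qquad Q_k=\max_{y,y'\in Y_k}(y\vee y')(D_k).\]
Fix $k\geq1$, and let $b=|B_k|$, $A=S_k\cap D_{k-1}$ and $w=z^{j_k}-f\in Y_k$. Since $S_k$ is a witness, $w(S_k)\geq c(S_k)-f(S_k)$, and $w_i\leq\eta$ on $B_k$. So every $y\in Y_k$ satisfies
\[y(S_k)\leq c(S_k)+\eta-f(S_k)\leq w(A)+(b+1)\eta.\]
This has three consequences:
\begin{align}
y(B_k)&\leq P_{k-1}+(b+1)\eta,\label{eq:r1}\\
P_k&\leq Q_{k-1}+(b+1)\eta,\label{eq:r2}\\
Q_k&\leq Q_{k-1}+\min(b,2)\bigl(P_{k-1}+(b+1)\eta\bigr).\label{eq:r3}
\end{align}
The first holds because $y,w\geq0$ on $D_k$. For the second, write $y(D_k)=y(D_{k-1}\setminus A)+y(S_k)$ and note that $y(D_{k-1}\setminus A)+w(A)\leq(y\vee w)(D_{k-1})$. The third follows from the first, since $(y\vee y')(B_k)$ is at most $y(B_k)+y'(B_k)$ and equals one of these terms when $b=1$.

We claim that
\[P_k\leq2\eta\,(F_{|D_k|+2}-1),\qquad Q_k\leq2\eta\,(F_{|D_k|+3}-2).\]
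Both hold for $k=0$. For the inductive step, let $d=|D_{k-1}|$ and use $F_{m+1}\geq F_m+1$ for $m\geq2$. By~\eqref{eq:r2},
\[P_k\leq2\eta\bigl(F_{d+3}+\tfrac{b-1}2-1\bigr)\leq2\eta\,(F_{d+b+2}-1).\]
If $b=1$, then~\eqref{eq:r3} gives $Q_k\leq2\eta(F_{d+3}+F_{d+2}-2)=2\eta(F_{d+4}-2)$. If $b\geq2$, it gives
\[Q_k\leq2\eta\,(F_{d+4}+F_{d+2}+b-3)\leq2\eta\,(F_{d+5}+b-4)\leq2\eta\,(F_{d+b+3}-2).\]
This proves the claim.

Now~\eqref{eq:r1} yields $y(B_k)\leq2\eta(F_{d+2}+\frac{b-1}2)\leq2\eta F_{d+b+1}\leq2\eta F_{n+1}$. Both $x-f$ and $x'-f$ belong to every $Y_k$, so all their coordinates lie in $[0,2\eta F_{n+1}]$.
\end{proof}

The second lemma finds the snapshots by comparing all targets with one rising level $h$. We need it in both discrete and continuous time.

\begin{lemma}[Tracking]\label{lem:track}
Let time range over $\{0,\dots,T\}$ or over $[0,T]$. Let $x^t\in\prod_i[0,\bar v_i]$, and let $h$ be nondecreasing with $h(0)=0$ and $h(T)\geq\Lambda$. In continuous time, assume that $x$ and $h$ are continuous. Suppose that, for some $\eta\geq0$:
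\begin{itemize}
\item[(B1)] $E(x^t)\leq\eta$ for all $t$.
\item[(B2)] If $s<t$, $x_j^t<\bar v_j$, and $j$ is not blocked at any time strictly between $s$ and $t$, then $x_j^t-x_j^s\geq h(t)-h(s)-\eta$.
\end{itemize}
Then $\|x^T-\pi^*\|\leq2F_{n+1}\eta$.
\end{lemma}

\begin{proof}
For each $j$, consider the compact set
\[Z_j=\{\pi^*\}\cup\{x^s: j\text{ is blocked at }x^s\text{ and }\psi_j(x^s_j)\leq h(s)\}.\]
Choose $z^j\in Z_j$ with the smallest $j$th coordinate, and put $\lambda_j=\psi_j(z^j_j)$. Then $z^j\in K_\eta$, bidder $j$ is blocked at $z^j$, and $\gamma_j(\lambda_j)=z^j_j\leq\pi_j^*$. In particular, $\lambda_j\leq\Lambda$. We claim that
\begin{equation}\label{eq:floor}
x_j^t\geq\gamma_j\bigl(\min(\lambda_j,h(t))\bigr)-\eta\qquad\text{for all }j,t.
\end{equation}
This is clear if $x^t_j=\bar v_j$, because $\bar v_j\geq\pi^*_j$. Otherwise, let $s\leq t$ be the last time at which $j$ is blocked, or let $s=0$ if there is none. By (B2), or trivially if $s=t$,
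\[x^t_j\geq x^s_j+h(t)-h(s)-\eta.\]
If $j$ is blocked at time $s$ and $\psi_j(x_j^s)\leq h(s)$, then $x^s\in Z_j$. Hence $x^s_j\geq\gamma_j(\lambda_j)$, and~\eqref{eq:floor} follows. In the remaining cases $x^s_j\geq\gamma_j(h(s))$, either because $\psi_j(x_j^s)>h(s)$ or because $s=0$. Since $\gamma_j$ is $1$-Lipschitz, we get $x^t_j\geq\gamma_j(h(t))-\eta$, and~\eqref{eq:floor} follows again.

We now check~\eqref{eq:snap}. If $z^j=\pi^*$, it holds because $\pi^*_i\geq\gamma_i(\lambda_i)$. Otherwise $z^j=x^s$ for a time with $h(s)\geq\lambda_j$, and it follows from~\eqref{eq:floor}. Finally,~\eqref{eq:floor} gives $x^T_i\geq\gamma_i(\lambda_i)-\eta$ for all $i$, so Lemma~\ref{lem:fib} applies to $x^T$ and $\pi^*$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:average} and~\ref{thm:exact}]
Assume the hypotheses of Theorem~\ref{thm:average}. The excess is zero in an all-winner state. A probe increases it by at most $\eps$, and a concession does not increase it. So $E(\pi^t)\leq(\sigma+1)\eps$ at all times.

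Take $j,s,t$ as in (B2), and suppose that $m$ rounds end during the moves from $\pi^s$ to $\pi^t$. These moves include at least $m-1$ whole rounds. Bidder $j$ is below $\bar v_j$ at times $s+1,\dots,t$, so each of her probes gains a full $\eps$. By Observation~\ref{obs:blocked}, every concession she makes after the first of these moves is out of turn. Therefore
\begin{equation}\label{eq:gain}
\pi^t_j-\pi^s_j\geq\eps\bigl(\max(m-1,0)-1-\rho m-\sigma\bigr).
\end{equation}
Let $N(t)$ be the number of rounds that have ended by time $t$. Lemma~\ref{lem:track} with $h=(1-\rho)\eps N$ and $\eta=(\sigma+2)\eps$ proves Theorem~\ref{thm:average}.

Under (A1), (A2) and (A4), the same hypotheses hold with $\rho=\sigma=0$ from the first all-winner state. Put $\theta=\Lambda/R\leq\eps$. The right side of~\eqref{eq:gain} is then at least $\theta m-(\eps+\theta)$. Lemma~\ref{lem:track} with $h=\theta N$ and $\eta=\eps+\theta$ proves Theorem~\ref{thm:exact}.
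\end{proof}

In a noisy run, lapses arrive per move rather than per round. The main task is therefore to bound how far concessions can crowd out probes.

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
\textbf{Typical windows.} Consider the window of $N=\lceil\tau/\eps\rceil$ steps that ends at time $t$. Call it \emph{$\zeta$-typical} if the following hold in its first $s$ steps, for every $s\leq N$:
\begin{itemize}
\item the number of lapses is within $\zeta/\eps$ of $ps$;
\item each bidder's number of regular probes is within $\zeta/\eps$ of a $1/n$ share of all regular probes.
\end{itemize}
These $n+1$ deviations are martingales with increments bounded by one. By Azuma's inequality and a union bound, the window fails to be typical with probability at most $2(n+1)N\exp(-\zeta^2/(2\eps^2N))$. For small $\eps$, this is at most $\exp(-\zeta^2/(4\tau\eps))$.

It thus suffices to find $\zeta>0$ such that every $\zeta$-typical window with $\eps\leq\zeta$ ends within $\delta$ of $\pi^*$. Suppose there is none, and take a sequence of counterexamples with $\zeta\to0$.

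\medskip\noindent\textbf{The limiting path.} To account for truncated moves, follow the integer $\lceil\pi_i/\eps\rceil$. A regular concession by $i$ decreases it by exactly one, and a lapse changes it by at most one. A regular probe by $i$ either increases it by one or leaves it unchanged. In the latter case the probe ends at $\bar v_i$, and we call it \emph{wasted}.

For each bidder, count her regular probes, wasted probes and regular concessions, as well as the lapses that increase and decrease her integer. Multiply time and all counts by $\eps$, and interpolate linearly. The counts and the targets are then $1$-Lipschitz. By the Arzel\`a--Ascoli theorem, they converge uniformly on $[0,\tau]$ along a subsequence. Let $x^s$ be the limit of the targets at time $s$, so that $\|x^\tau-\pi^*\|\geq\delta$.

At almost every time, all these limits and $E=E(x^s)$ are differentiable. By typicality, all bidders make regular probes at a common rate $q$. Let $u_i$, $r_i$, $m_i^+$ and $m_i^-$ be the rates of the other four counts, in the order listed. All rates are nonnegative, and
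\begin{equation}\label{eq:fluid}
\dot x_i=q-u_i-r_i+m_i^+-m_i^-,\qquad\sum_i(m_i^++m_i^-)\leq p,\qquad nq+\sum_ir_i=1-p.
\end{equation}
The following also hold at such a time in $(0,\tau)$.
\begin{itemize}
\item[(a)] If $E>0$, then $q=0$.
\item[(b)] If $i$ is not blocked at $x$, then $u_i=r_i=0$.
\item[(c)] If $r_i>0$, then some set $S\ni i$ satisfies $\dot x(S)=\dot E$.
\end{itemize}
The hypotheses of (a) and (b) are open conditions. They therefore hold on a fixed neighborhood of this time in all late windows of the subsequence, where Lemma~\ref{lem:losers} and Observation~\ref{obs:blocked} rule out the moves in question. In the same way, if no set containing $i$ attains the maximum that defines $E(x)$, then $i$ is not a loser nearby and $r_i=0$. For a set $S$ that attains it, the nonnegative function $E(x^s)-x^s(S)+c(S)$ vanishes at this time, so its derivative is zero. This gives (c).

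\medskip\noindent\textbf{Reaching the core.} Suppose that $E>0$. By (a), some bidder has $r_i\geq(1-p)/n$. By (c) and~\eqref{eq:fluid},
\[\dot E=\dot x(S)\leq p-\frac{1-p}{n}\leq-\frac1{3n},\]
because $(n+1)p\leq4/(n+5)\leq2/3$. Initially $E\leq nV$, so $E=0$ throughout $[3n^2V,\tau]$.

\medskip\noindent\textbf{Counting concessions.} Inside this interval $\dot E=0$. Put
\[m^+=\sum_im_i^+,\qquad G=\sum_i\max(\dot x_i,0),\qquad D=\{i:r_i>0>\dot x_i\},\qquad d=|D|.\]
For $i\in D$, property (c) gives $-\dot x_i\leq G$. Since $\dot x_i\leq q+m_i^+-r_i$ for every $i$, we obtain
\[r_i\leq q+m_i^++G\quad(i\in D),\qquad r_i+\max(\dot x_i,0)\leq q+m_i^+\quad(i\notin D).\]
Summing the second family gives $G\leq(n-d)q+m^+$. Summing both gives $\sum_ir_i\leq nq+m^++(d-1)G$. For $d\geq1$, it follows that
\[\sum_ir_i\leq d(n+1-d)\,q+d\,m^+\leq\frac{(n+1)^2}4(q+m^+).\]
The final bound also holds for $d=0$, since $n\leq(n+1)^2/4$. By~\eqref{eq:fluid},
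\[1-p_n<1-p\leq\Bigl(n+\frac{(n+1)^2}4\Bigr)(q+m^+)=\frac{1-p_n}{p_n}\,(q+m^+).\]
Hence $q+m^+\geq p_n$. By (b), a bidder $j$ who is not blocked has
\[\dot x_j\geq q-m_j^-\geq q+m^+-p\geq p_n-p.\]
Lemma~\ref{lem:track} now applies on $[3n^2V,\tau]$, with $\eta=0$ and a level $h$ that rises at rate $p_n-p$. It gives $x^\tau=\pi^*$, a contradiction.
\end{proof}

\section{Conclusion and Open Questions}

Convergence in a utility-target auction rests on two properties: targets stay near the core, and unblocked bidders gain ground. The axioms of~\cite{HJW13} are one way to secure these properties. Both survive adversarial lapses at random times, up to a rate of about $4/n^2$. Three questions remain.
\begin{enumerate}
\item \emph{What is the exact threshold for each $n$?} Our bounds differ by a factor of $1+O(n^{-1/2})$.
\item \emph{How small must the steps be near the threshold?} The compactness argument in Theorem~\ref{thm:noise} gives no explicit $\eps_0$.
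\item \emph{Which markets avoid the worst case?} Our lower bounds use specially arranged overlapping coalitions. Natural restrictions on valuations may allow more noise and smaller errors.
\end{enumerate}

\appendix
\section{Deferred Proofs}

\subsection{The Selected Equilibrium}\label{app:static}

\begin{proof}[Proof of Theorem~\ref{thm:static}]
Call $S$ \emph{tight} at $x$ if $x(S)=c(S)$. A core point is bidder-optimal exactly when every bidder belongs to a tight set.

\medskip\noindent\textbf{Existence.} Increase $\lambda$ from zero, giving each unfrozen bidder the target $\gamma_i(\lambda)$. Whenever a set is tight, freeze its members. The targets stay in $K$, and everyone eventually freezes. Call the result $\pi^*$. If a set $S$ freezes $j$ at level $\lambda$, then $\pi^*_i\leq\gamma_i(\lambda)$ on $S$ and $\lambda\leq\psi_j(\pi^*_j)$. So $S$ is a witness for $j$.

\medskip\noindent\textbf{Uniqueness.} Suppose that everyone is blocked at two distinct points $x,x'\in K$. Among bidders with $x_j\neq x'_j$, choose one minimizing $\lambda=\psi_j(\min(x_j,x_j'))$, and say $x_j<x_j'$. Her witness $S$ at $x$ has $x(S)\geq x'(S)$, so some $i\in S$ has $x_i'<x_i\leq\gamma_i(\lambda)$. Then $\psi_i(x_i')<\lambda$, a contradiction.

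\medskip\noindent\textbf{Range.} Witnesses at $\pi^*$ are tight, so $\pi^*$ is bidder-optimal. Conversely, let $r$ be bidder-optimal and take $\psi_i(x)=x-r_i+\|r\|$. All bidders are equally impatient at $r$, so each tight set is a witness for all its members. Hence $\pi^*=r$.

\medskip\noindent\textbf{Equilibrium.} Let $o^*$ be efficient. Since $\pi^*_i\leq v_i(o^*)$, its total bid at $\pi^*$ is $B=W^*-\pi^*([n])$, which is maximal by Lemma~\ref{lem:losers}. Each bidder gets utility $\pi_i^*$ from $o^*$. The left side of~\eqref{eq:cef} is therefore zero, and the bids are CEF.

Now let $S\ni i$ be tight. The bidders outside $S$ offer at least $W([n]\setminus S)-\pi^*([n]\setminus S)=B$ for some outcome. If $i$ deviates and $o$ wins, she must therefore pay at least $B-\sum_{k\neq i}b_k(o)\geq b_i(o)\geq v_i(o)-\pi_i^*$. She gains nothing.

\medskip\noindent\textbf{Standard impatience.} Let $u$ be the utility vector of any CEF equilibrium. Then $u\geq0$, since a bidder can bid zero. For any $S$ and $o$, condition~\eqref{eq:cef} gives
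\[\sum_{i\notin S}(v_i(o)-u_i)\leq\sum_ib_i(\hat o)\leq W^*-u([n]),\]
so $u\in K$. Suppose that $u\neq\pi^*$. Since $\pi^*$ is bidder-optimal, some $j$ has $u_j<\pi_j^*$. Choose one with the smallest $u_j$.

If $\pi^*_i\leq u_j$, then every member $k$ of the witness of $i$ has $\pi^*_k\leq u_j$, and hence $u_k\geq\pi^*_k$. The witness is tight, so $u_i=\pi^*_i$. Every other bidder has $\pi_i^*>u_j$ and $u_i\geq u_j$. The two sorted vectors thus agree on the first group, and the next entry is $u_j$ for $u$ and larger for $\pi^*$. So $\pi^*$ is egalitarian.
\end{proof}

\subsection{Lower Bounds}\label{app:lb}

Impatience is standard throughout this section. Both constructions specify one constraint per bidder, and the next lemma turns these constraints into an auction.

\begin{lemma}\label{lem:real}
For each $k\in[n]$, let $k\in S_k\subsetneq[n]$ and $c_k>0$. Put $M=1+\max_kc_k$. There is an auction with outcomes $o_0,\dots,o_n$ and all $\bar v_i\geq M$ such that, for $\pi\in[0,M]^n$:
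\begin{enumerate}
\item The total bid for $o_k$ minus the total bid for $o_0$ is $\pi(S_k)-c_k$, and $E(\pi)$ is the largest of these differences and zero.
\item Nobody loses at $o_0$. The losers at $o_k$ are the members of $S_k$ with positive targets.
\end{enumerate}
Moreover, if $x\geq0$ satisfies $x(S_k)=c_k$ and $x_k=\max_{i\in S_k}x_i$ for all $k$, then $x=\pi^*$.
\end{lemma}
\begin{proof}
Let everyone value $o_0$ at $M$. Let the members of $S_k$ value $o_k$ at zero, and let the others value it at $(nM-c_k)/(n-|S_k|)\geq M$. Then $W^*=nM$. The total bids are $nM-\pi([n])$ for $o_0$ and $nM-c_k-\pi([n]\setminus S_k)$ for $o_k$. With Lemma~\ref{lem:losers}, this gives both items. Finally, $x\in K$ and $c(S_k)\leq c_k$, so $S_k$ is a witness for $k$ at $x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise-lb}]
\textbf{The auction.} Split the bidders into layers $L_1,\dots,L_5$ of sizes
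\[1,\quad a,\quad1,\quad\lfloor(n-a-2)/2\rfloor,\quad\lceil(n-a-2)/2\rceil.\]
Write $L_0=\emptyset$, $L_1=\{y\}$, $L_3=\{z\}$ and $H=|L_4||L_5|$. By hypothesis, $pH>1+1/a$. For $i\in L_\ell$, let $S_i=\{i\}\cup L_{\ell-1}$ and $c_i=\ell+(\ell-1)|L_{\ell-1}|$. Lemma~\ref{lem:real} gives an auction with $\pi_i^*=\ell$ for $i\in L_\ell$.

Let $e=(\pi-\pi^*)/\eps$. While $\|\pi-\pi^*\|\leq1/3$ and $\eps$ is small, targets are positive and ordered by layer, and no move is truncated. In this region,
\begin{equation}\label{eq:own}
\text{bidder $i$ makes a regular concession only if }e(S_i)\geq0.
\end{equation}

\noindent\textbf{The adversary.} The adversary alternates between resting for $T=\lceil C/\eps\rceil$ steps and attacking for $T$ steps. The constant $C$ is chosen below. During a rest, lapses change nothing. During an attack, every lapse makes $y$ concede. We analyze one rest and the following attack, conditional on any past.

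The regular steps of a rest obey (A1), (A2) and (A4). Completing $\lceil5/\eps\rceil$ rounds takes $O(1/\eps)$ probes in expectation. Concessions outnumber probes by at most $\sum_i\lceil\bar v_i/\eps\rceil$, and each step is regular with probability $1-p$. So the expected number of steps is also $O(1/\eps)$. For large $C$, Markov's inequality and Theorem~\ref{thm:exact} show that, with probability at least $1/2$, the rest ends with $\|e\|\leq4F_{n+1}$ and $E\leq\eps$. Assume that it does. The adversary never increases a target, so $E\leq\eps$ throughout the attack. In the region above, this gives
\begin{equation}\label{eq:feas}
e(S_i)\leq1\qquad\text{for all }i.
\end{equation}

\noindent\textbf{A good event.} We use constants $\zeta,M_0,M_1$ that do not depend on $\eps$. With probability $p^{M_1}$, the attack opens with $M_1$ lapses. Restart time after this burst. Let $k(t)$ be the number of probes in the first $t$ steps divided by $n$, and put $\Delta(t)=\zeta k(t)+M_0$. Apply the strong law of large numbers to the lapses and to the sequence of probing bidders. For any $\zeta>0$, it gives $M_0\geq1$ such that, with probability at least $1/2$, the following hold for all $t$:
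\begin{itemize}
\item the first $t$ steps contain at least $(p-\zeta)t-M_0$ lapses;
\item each bidder's number of probes in these steps is within $\Delta(t)$ of $k(t)$.
\end{itemize}
Assume that the burst and this event both occur. Take $\eps$ so small that $(4F_{n+1}+M_1)\eps\leq1/6$. Let $t_1\leq\infty$ be the first time at which $\|\pi^t-\pi^*\|>1/3$.

\medskip\noindent\textbf{The cascade.} We show by induction that
\begin{equation}\label{eq:cascade}
-e_y^t\geq k(t)/a\qquad\text{for all }t<t_1.
\end{equation}
Assume this at all times before $t$, and write $\Delta=\Delta(t)$. Constants hidden in $O(\Delta)$ depend only on $n$.

Consider $i\in L_2\cup L_4$, so that $S_i=\{i,g\}$ with $g\in\{y,z\}$. Suppose that $-e^s_g\geq\theta k(s)-O(\Delta)$ for all $s<t$, where $0<\theta\leq1$. Then
\begin{equation}\label{eq:follow}
e_i^s\geq\theta k(s)-O(\Delta)\qquad\text{for all }s\leq t.
\end{equation}
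To see this, let $s'<s$ be the time of her last concession before $s$. By~\eqref{eq:own}, $e_i^{s'}\geq\theta k(s')-O(\Delta)$. She then loses one unit and gains at least $k(s)-k(s')-2\Delta$ by probing, which gives~\eqref{eq:follow}. If she has not conceded, then $e^s_i\geq-4F_{n+1}+k(s)-\Delta$, which also suffices.

Applying~\eqref{eq:follow} and~\eqref{eq:feas} alternately, we find for all $s\leq t$ that
\begin{align*}
e_i^s&\geq k(s)/a-O(\Delta)&&(i\in L_2),\\
-e_z^s&\geq k(s)-O(\Delta),\\
e_i^s&\geq k(s)-O(\Delta)&&(i\in L_4),\\
-e_i^s&\geq|L_4|\,k(s)-O(\Delta)&&(i\in L_5).
\end{align*}
Each step changes one coordinate of $e$ by at most one, so the last line forces $t\geq Hk(t)-O(\Delta)$. Every lapse decreases $e_y$, and only probes by $y$ increase it. Hence, for a constant $C_1\geq1$ that depends only on $n$,
\begin{equation}\label{eq:close}
-e_y^t\geq M_1+(p-\zeta)t-k(t)-O(\Delta)\geq M_1+(pH-1)k(t)-C_1\bigl(\zeta k(t)+M_0\bigr).
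\end{equation}
Choose $0<\zeta\leq p/2$ with $C_1\zeta\leq pH-1-1/a$. Then choose $M_0$ as above, and let $M_1=\lceil C_1M_0\rceil$. Now~\eqref{eq:close} implies~\eqref{eq:cascade} at time $t$, completing the induction.

\medskip\noindent\textbf{Leaving equilibrium.} For $t<t_1$ we have $-e_y^t\leq1/(3\eps)$, so~\eqref{eq:cascade} gives $k(t)\leq a/(3\eps)$. The first inequality in~\eqref{eq:close} then gives $t=O(1/\eps)$, with a constant independent of $C$. For large $C$, the time $t_1$ therefore falls inside the attack.

The distance from $\pi^*$ rises from at most $1/6$ to more than $1/3$, by at most $\eps$ per step. It thus exceeds $1/6$ for at least $1/(6\eps)$ steps. All of this happens with probability at least $p^{M_1}/4$ in each cycle of $2T\leq4C/\eps$ steps. By averaging, every cycle contains a time at which the distance exceeds $1/6$ with probability at least $\beta=p^{M_1}/(96C)$.
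\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact-lb}]
By scaling the values, assume that $\eps=1$. For numbers $0<s_1<\dots<s_n<1$, let
\[S_j=\{j\}\cup\{i<j:j-i\text{ is odd}\},\qquad g_j=12jF_{n+1},\qquad c_j=g(S_j)+s_j.\]
Each $S_j$ is a proper subset because $n\geq3$, so Lemma~\ref{lem:real} applies.

Let $e$ solve the triangular system $e(S_j)=s_j$. If every $s_j$ were $1$, we would have $e_1=1$, $e_2=0$ and $e_j=e_{j-2}-e_{j-1}$, so that $e_j=(-1)^{j+1}F_{j-2}$ for $j\geq2$. Choose the $s_j$ so close to $1$ that $|e_n|\geq F_{n-2}-\delta$ and $\|e\|\leq F_{n+1}$. Then $g+e$ is positive and increasing in the index, so $\pi^*=g+e$. All-winner states recur forever, so it suffices to show that all late ones equal $g$.

Probes start from core points, where $\pi_i\leq M-1$. A run from zero therefore has integer targets in $[0,M]$, and no move is truncated. Such a state is all-winner exactly when $\pi(S_k)\leq g(S_k)$ for all $k$. By Theorem~\ref{thm:exact}, eventually $\|\pi^t-g\|\leq5F_{n+1}$, so targets are positive and strictly increasing in the index. From then on, bidder $k$ concedes only if $\pi(S_k)-c_k$ is positive and largest among the $n$ constraints.

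Suppose inductively that all late all-winner states have $\pi_i=g_i$ for $i<j$. They then have $\pi_j\leq g_j$. Consider a probe by bidder $i$ from such a state.
\begin{itemize}
\item Suppose that $i<j$, or that $i=j$ and $\pi_j=g_j$. Constraint $i$ is now violated by $1-s_i$. Any other violated constraint has index $k>i$ and is violated by at most $1-s_k<1-s_i$. So $i$ concedes at once, and the state is restored.
\item Suppose that $i>j$, or that $i=j$ and $\pi_j<g_j$. Constraint $j$ still holds after the probe. So $j$ does not concede before the next all-winner state.
\end{itemize}
Along all-winner states, $\pi_j$ thus never decreases, and it increases whenever $j$ probes below $g_j$. By (A3), it reaches $g_j$. This completes the induction.
\end{proof}

\end{document}
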